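\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}

\title{\bf Mixing Samples to Emulate a Randomized Trial: Double Robustness and Sharp Limits under Weak Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial has perfect overlap, and much of causal inference tries to make observational data behave like one. We ask how large a trial can actually be produced by mixing treated and control units, without changing the target population. The analyst has $n$ controls, an outcome model with relative error $\eps$ and propensity weights with relative error $\eta$, and must return a control arm of size $m$ for the treated population. We find the exact asymptotic minimax total variation distance to a real control arm. We assume unconfoundedness, vanishing errors, fitted outcome densities bounded above and below, and that the share of treated units lacking enough controls vanishes. The lower bounds use non-atomic covariates and outcomes. No smoothness and no moment of the weights is required. There are three findings. First, if covariates are released, a heterogeneous mixture with an explicit proportion is optimal among all procedures, and when controls are plentiful the critical size is $\eps^{-2}+\eta^{-2}$. Second, if only outcomes are released, a new doubly robust mixing algorithm is optimal, and the critical size becomes $\eps^{-2}\eta^{-2}$. With bounded weights and $\eps\eta=o(n^{-1/2})$, it yields as many draws as rejection sampling with the true weights. Third, weak overlap imposes an explicit further loss that no procedure can avoid.
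\end{abstract}

\section{Introduction}

Observational studies are commonly designed by imagining the randomized trial that one would have liked to run \citep{hr16}. The propensity score \citep{rr83} supports this view, since weighting or matching on it balances the covariates of the two groups. The resemblance deteriorates, however, when some treated units have few comparable controls. The weights become extreme, and even a mean may not be estimable at the usual rate \citep{kt10}.

The familiar remedies, trimming \citep{crump09} and overlap weighting \citep{li18}, move the analysis to a different population. \citet{jkl24} propose to keep the population and change the dataset instead. They mix controls into the treated group, which pulls the propensity scores toward their average, and they report gains in simulations. They leave open the search for a general mixing strategy, with a proportion that may depend on the covariates, that provably surpasses standard methods. Related proposals fill poorly covered regions with model-generated outcomes \citep{xu26,bert26}. Behind these proposals lies a common question: to what extent can overlap be manufactured?

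In this article, we study the strongest form of this question. We require the manipulated dataset to be close in total variation to a randomized trial on the treated population. Every test, interval or estimator designed for trials can then be applied without adjustment, and its error probabilities change by at most that distance. Existing constructions rely on one model at a time. Rejection sampling is exact for known bounded weights, and \citet{bp23} quantify its error for unbounded ones. \citet{thams23} transfer arbitrary tests by importance resampling, with resamples of size $o(\sqrt n)$ and square-integrable weights. Imputation relies on the outcome model alone. Doubly robust methods combine the two models, but they return an estimate \citep{rrz94,dml18}, a fitted density \citep{kbw23} or a fitted generator \citep{lf25}. To our knowledge, no published method returns a whole sample whose joint law has doubly robust error.

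We work in the structure-agnostic framework of \citet{bkw23} and \citet{js24}, where the fitted models are black boxes of stated accuracy. Those papers find minimax rates for scalar functionals. We find the limiting minimax error for the entire trial, constants included, under conditions (A1)--(A3) below. Three conclusions follow. First, when complete records are released, the optimal procedure is a heterogeneous mixture of the kind envisaged by \citet{jkl24}, and the precisions of the two models \emph{add}. A product of errors is therefore unattainable for records. Second, when only outcomes are released, as the analysis of a two-arm trial often requires, the precisions \emph{multiply}. The algorithm that achieves this has no tuning parameter. Third, weak overlap enters both laws through one function, which measures the local shortage of controls. For example, suppose both errors are $n^{-1/4}$ and the treated share with weight above $t$ is of order $1/t$, so that the weights have infinite variance. Among sizes $m=o(n)$, records can then be emulated exactly when $m=o(n^{1/2})$, and outcomes exactly when $m=o(n^{5/6})$.

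Several ingredients come from elsewhere. Our criterion is the deficiency of \citet{lecam64}; see \citet{lbp24} for recent constructive work on it. Hiding model-generated draws among real ones by shuffling is the device of sample amplification \citep{ax20}. Our expansions of shuffled samples are in the spirit of \citet{roos10} and \citet{hnw24}. One lower bound perturbs both nuisance functions together, following \citet{robins09}. The main new step is a recentering lemma. It shows that the noise introduced by a doubly robust correction can be made to reproduce the sampling noise of a real trial.

Section 2 formulates the problem. Section 3 presents the two algorithms and their optimality. Section 4 derives the attainable trial sizes, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow the main text.

\section{Preliminaries}

\subsection{Notation and Problem Setup}

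Let $Z$ be a binary treatment, $X\in\mathcal X$ the covariates and $Y=Y(Z)\in\mathcal Y$ the outcome. Both spaces are standard Borel, so the outcome may be a vector or a trajectory. We assume that $Y(0)$ is independent of $Z$ given $X$, and that $0<e(x)=P(Z=1\mid X=x)<1$. Let $H_z$ be the law of $X$ given $Z=z$, and let $E_1$ denote expectation under $H_1$. With $\pi=P(Z=1)$, the weight that targets the treated population is
\[
w(x)=\frac{dH_1}{dH_0}(x)=\frac{1-\pi}{\pi}\,\frac{e(x)}{1-e(x)} .
\]
Let $f_x$ be the density of $Y(0)$ given $X=x$ with respect to a probability measure $\nu$. Among the treated, $(X,Y(0))$ has law $H_1\otimes f$, and $Y(0)$ has density $g=E_1f_X$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$.

We observe $n$ independent controls $(X_i,Y_i)\sim H_0\otimes f$ and, independently, a sample of treated units. We set aside $m$ treated units, with covariates $X_1',\dots,X_m'$, and construct a control arm of size $m$ in their place. The remaining treated units form the treated arm. They are independent of the construction, so the whole dataset is exactly as close to a randomized trial as the constructed arm is to a real one.

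The analyst holds estimates $\hat w>0$ and $\hat f$, obtained from separate data and regarded as fixed. Write $\hat g=E_1\hat f_X$, and let $\hat E[a(X)\mid y]=E_1[a(X)\hat f_X(y)]/\hat g(y)$.

\subsection{Measuring the Distance to a Randomized Trial}

For $0<\eps<1$ and $0\le\eta<1$, let $\mathcal N$ be the set of pairs $(H_0,f)$ such that
\[
|f_x(y)/\hat f_x(y)-1|\le\eps\quad\text{and}\quad|\hat w(x)/w(x)-1|\le\eta\qquad\text{for all }x,y .
\]

\begin{definition}[Emulation Error]
Let $T$ range over all randomized procedures, and let $\mathcal L(T)$ be the law of the output. The minimax errors for records and for outcomes are
\[
R_{\rec}=\inf_T\sup_{\mathcal N}\TV\{\mathcal L(T),(H_1\otimes f)^{\otimes m}\},\qquad
R_{\out}=\inf_T\sup_{\mathcal N}\TV\{\mathcal L(T),g^{\otimes m}\}.
\]
\end{definition}

A procedure in these infima may use all the data and may know $H_1,\hat w,\hat f,\eps$ and $\eta$. Our algorithms do not use $H_1$.

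Near a covariate value $x$, the trial needs $m\,dH_1$ controls, while the study is estimated to supply $n\,dH_1/\hat w$. The fraction of the need that can be met is
\[
\theta(x)=\min\Big\{1,\frac{n}{m\,\hat w(x)}\Big\}.
\]
We consider sequences of problems in which everything except the constant $L$ may vary, and we use the following conditions.
\begin{itemize}
\item[(A1)] $1/L\le\hat f_x(y)\le L$ for all $x,y$. Moreover, $m\to\infty$, $\eps\to0$ and $\eta\to0$.
\item[(A2)] $q=H_1\{\theta(X)<1\}\to0$.
\item[(A3)] $H_1$ and $\nu$ have no atoms, and $d\hat H_0=dH_1/\hat w$ is a probability measure.
\end{itemize}
The bounds in (A1) say that the fitted outcome laws at different covariate values are comparable. Condition (A2) holds if $m\le n/\sup\hat w$. It also holds whenever $m=o(n)$ and $\hat w(X)$ is tight under $H_1$, however heavy its tail. Condition (A3) is used only for lower bounds.

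The answers are expressed through $\Psi(t)=2\Phi(t/2)-1$, the total variation distance between $N(0,1)$ and $N(t,1)$.

\section{Optimal Sample Mixing Methods}

\subsection{Mixing Complete Records}

The simple strategy of \citet{jkl24} replaces a fraction $\delta$ of the treated group by controls. To turn such a group into a control arm, we select the incoming controls by their weights and give imputed outcomes to the treated units who remain. We also let the fraction depend on $x$:
\begin{equation}\label{delta}
\delta(x)=\min\{\theta(x),\delta_0\},\qquad \delta_0=\frac{\eps^2}{\eps^2+\eta^2}.
\end{equation}

\begin{algorithm}[H]
\caption{Heterogeneous Mixing}\label{alg1}
\begin{algorithmic}[1]
\State For each $j\le m$, form a record from $X_j'$ and a draw from $\hat f_{X_j'}$. Flag it with probability $\delta(X_j')$.
\State Accept each control with probability $m\,\delta(X_i)\hat w(X_i)/n$.
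\State In index order, replace flagged records by accepted controls until either group runs out.
\State Return the $m$ records in random order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sum Law]\label{thm1}
Under (A1)--(A3), $R_{\rec}=\Psi(\Delta_{\rec})+o(1)$, where
\[
\Delta_{\rec}^2=m\,E_1\big[\{1-\delta(X)\}^2\eps^2+\delta(X)^2\eta^2\big].
\]
Algorithm \ref{alg1} attains this value.
\end{theorem}

An imputed record has the correct covariate law and a slightly wrong outcome law. An accepted control has the opposite defect. The proportion \eqref{delta} minimizes the combined error subject to the supply of controls, and Theorem \ref{thm1} says that no more elaborate procedure does better. If $\theta\equiv1$, the optimal proportion is constant and $\Delta_{\rec}^2=m/(\eps^{-2}+\eta^{-2})$.

\subsection{Doubly Robust Mixing of Outcomes}

Many analyses of a trial, such as rank tests and comparisons of quantiles, use only the outcomes in each arm. Errors at different covariate values can then offset one another. The next algorithm first selects controls by their weights. It then uses the outcome model only to predict which outcome values the selected group has in excess and which it lacks.

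\begin{algorithm}[H]
\caption{Doubly Robust Mixing}\label{alg2}
\begin{algorithmic}[1]
\State Put each control in a set $S$ with probability $\min\{1,m\hat w(X_i)/n\}$.
\State Compute $\hat t=m^{-1}\sum_{j\le m}\hat f_{X_j'}$ and $\hat s=m^{-1}\sum_{i\in S}\hat f_{X_i}$. Set $\kappa=\hat t/\max(\hat t,\hat s)$ and $D=(\hat t-\hat s)_+$.
\State For each $i\in S$, keep $Y_i$ with probability $\kappa(Y_i)$.
\State Add $\lfloor m\int D\,d\nu\rfloor$ independent draws from the density proportional to $D$.
\State Bring the list to length $m$, by removing entries uniformly at random or by adding independent draws from $\hat t$. Return it in random order.
\end{algorithmic}
\end{algorithm}

The correction in Steps 3 and 4 has sampling noise of order $m^{-1/2}$. This is large enough to be detected from $m$ draws, so it cannot be treated as a remainder. The following lemma shows that it is exactly the noise a real trial should have. The correction removes the fluctuation due to the covariates of the selected controls and installs the fluctuation due to $m$ treated units.

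\begin{lemma}[Recentering]\label{recenter}
Let $\phi_1,\dots,\phi_m,\phi_1',\dots,\phi_m'$ be i.i.d.\ random densities with values in $[c,1/c]$ and mean $\bar\phi$. For a function $v$, let $\tau(v)$ be obtained by clipping $v$ to $[-c/4,c/4]$ and then subtracting its $\nu$-mean. Given these densities, draw one value from each of
\[
\phi_i+\tau\Big(m^{-1}\sum_{j\le m}(\phi_j'-\phi_j)\Big),\qquad i=1,\dots,m,
\]
independently, and shuffle the values. Their joint law is within $Cm^{-1/2}$ of $\bar\phi^{\otimes m}$ in total variation, where $C$ depends only on $c$.
\end{lemma}

To describe the bias that remains, let $\rho=\min(\hat w,n/m)/w$ and $\hat g_\rho=E_1[\rho(X)\hat f_X]$. Put $\kappa_0=\hat g/\max(\hat g,\hat g_\rho)$ and
\begin{equation}\label{bias}
b(y)=E_1\big[\{\kappa_0(y)\rho(X)-1\}\{f_X(y)-\hat f_X(y)\}\big].
\end{equation}

\begin{theorem}[Double Robustness]\label{thm2}
Suppose that $f$ and $\hat f$ take values in $[1/L,L]$, that $m\to\infty$, and that $\eps_2^2=E_1\|f_X-\hat f_X\|^2$ and $\ell=E_1|\rho(X)-1|$ tend to zero. Then the output $T$ of Algorithm \ref{alg2} satisfies
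\[
\TV\{\mathcal L(T),g^{\otimes m}\}\le\Psi\Big(\big\{m\textstyle\int b^2/g\,d\nu\big\}^{1/2}\Big)+o(1).
\]
In particular, the distance tends to zero if $\eps_2\,\{E_1(\rho-1)^2\}^{1/2}=o(m^{-1/2})$.
\end{theorem}

Theorem \ref{thm2} needs only average errors, and it covers discrete outcomes. Its last condition has the form of the product condition of double machine learning \citep{dml18}. Its conclusion applies to every statistic of the emulated arm at once.

\subsection{Optimality of Doubly Robust Mixing}

\begin{theorem}[Product Law]\label{thm3}
Under (A1)--(A3), $R_{\out}=\Psi(\Delta_{\out})+o(1)$, where
\[
\Delta_{\out}^2=m\,\eps^2\int\big\{\eta+\hat E[1-\theta(X)\mid y]\big\}^2\,\hat g(y)\,d\nu(y).
\]
Algorithm \ref{alg2} attains this value. Under (A1) and (A3) alone,
\[
R_{\out}\ge\Psi\{\sqrt m\,\eps\,E_1(1-\theta)\}-o(1).
\]
\end{theorem}

If $\theta\equiv1$, then $\Delta_{\out}^2=m/(\eps^{-2}\eta^{-2})$. In general, a shortage of controls acts as an additional error in the weights, and it is likewise multiplied by the error of the outcome model. Algorithm \ref{alg2} reaches the optimum without knowing $\eps$ or $\eta$.

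\section{Trial Size under Weak Overlap}

The two laws determine how large an emulated trial can be. We assume throughout that at least $m$ treated units are available.

\begin{corollary}[Attainable Sizes]\label{cor}
Assume (A1) and (A3).
\begin{itemize}
\item[(a)] Suppose that $m=o(n)$ and that $H_1(\hat w>t)\asymp t^{-\gamma}$ uniformly for $t\ge1$, with $\gamma>0$ fixed. Then
\begin{align*}
R_{\rec}\to0&\iff m=o\big(\min\{\eps^{-2}+\eta^{-2},\ (n^{\gamma}\eps^{-2})^{1/(\gamma+1)}\}\big),\\
R_{\out}\to0&\iff m=o\big(\min\{\eps^{-2}\eta^{-2},\ (n^{2\gamma}\eps^{-2})^{1/(2\gamma+1)}\}\big).
\end{align*}
\item[(b)] Suppose that $H_1$ and $\hat w$ are fixed, $\sqrt n\,\eps\eta\to0$, $\sqrt n\,\eps\to\infty$, and $m=\lfloor rn\rfloor$ with $r>0$ fixed. Then $R_{\out}\to0$ if $r\le1/\operatorname{ess\,sup}\hat w$, and $R_{\out}\to1$ otherwise.
\end{itemize}
\end{corollary}

Part (b) shows that, under the usual product condition, not knowing the propensity score costs nothing in trial size. It also shows that, with unbounded weights and an outcome model slower than the parametric rate, no manipulation yields a trial of size proportional to $n$ uniformly over $\mathcal N$. This holds even when the weights have moments of every order. Part (a) shows how much can nevertheless be recovered, and Table \ref{tab} gives an example.

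\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
 & Records & Outcomes\\
\midrule
Bounded weights & $n^{1/2}$ & $n$\\
Tail index $\gamma$ & $n^{1/2}$ & $n^{(4\gamma+1)/(4\gamma+2)}$\\
\bottomrule
\end{tabular}
\caption{Critical order of $m$ when $\eps=\eta=n^{-1/4}$.}\label{tab}
\end{table}

\section{Discussion}

\subsection{Future Work}

Our lower bounds let the errors of the fitted models be arbitrarily rough, and they require non-atomic outcomes. They do not exclude larger trials for discrete outcomes or under smoothness assumptions. The bounds on $\hat f$ exclude outcomes that nearly determine the covariates. Some such restriction is needed for the product law, since an outcome containing $X$ is a complete record and falls under the sum law. The transition between the two laws remains open.

We have not studied finite-sample performance, or the computation of Algorithm \ref{alg2} when $\hat f$ can be sampled but not evaluated. Our criterion also differs from the variance of a single estimator. In particular, we make no claim about the efficiency of the mixed weighting estimator of \citet{jkl24}.

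\subsection{Conclusion}

Mixing can turn an observational study into a dataset with perfect overlap and an unchanged target population. Under (A1)--(A3), it is an asymptotically optimal way to do so, and its error has a closed form. The precisions of the two fitted models add when covariates are released and multiply when only outcomes are released. The remaining cost of weak overlap is set by the shortage of controls and cannot be removed.

\appendix
\section*{Supplementary Materials}

Constants $C$ depend only on $L$, or on $c$ in the lemmas. An upper bound holds uniformly over $\mathcal N$ once it is proved along every sequence of members of $\mathcal N$, and we pass to subsequences freely. We use the fact that $\Psi\{(1+o(1))t\}=\Psi(t)+o(1)$ uniformly in $t\ge0$.

\section{Shuffled Samples and Proof of Lemma \ref{recenter}}

\begin{lemma}[Gaussian Limit]\label{lan}
Let $G$ be a probability measure, and let $h$ satisfy $\int h\,dG=0$, $\|h\|_\infty\to0$ and $m\int h^2dG\to\sigma^2<\infty$. Then $\TV[\{(1+h)G\}^{\otimes m},G^{\otimes m}]\to\Psi(\sigma)$.
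\end{lemma}

\begin{proof}
Under $G^{\otimes m}$, the log likelihood ratio is $\Lambda=\sum h(Y_i)-\frac12(1+o(1))\sum h(Y_i)^2$. By the theorems of Lindeberg and Chebyshev, it converges in law to $N(-\sigma^2/2,\sigma^2)$. The distance equals $E(1-e^{\Lambda})_+$, the mean of a bounded continuous function of $\Lambda$. Its limit is the same quantity for $N(\sigma,1)$ against $N(0,1)$.
\end{proof}

For symmetric functions $\phi\in L^1(\nu^k)$ and $\psi\in L^1(\nu^l)$, let $\phi\odot\psi$ be the average of $\phi\otimes\psi$ over all permutations of its arguments. This product is bilinear, commutative and associative, and $\|\phi\odot\psi\|_1\le\|\phi\|_1\|\psi\|_1$. Shuffled independent draws from $p_1,\dots,p_m$ have density $\bigodot_ip_i$. We write $p_{-i}$, $p_{-ij}$ and $p_{-ijk}$ for this product with the indicated factors omitted.

\begin{lemma}[Smoothing]\label{smooth}
If $\int d\,d\nu=0$ and $p_1,\dots,p_N\ge c$ are densities, then
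\[
\|d\odot p_1\odot\dots\odot p_N\|_1\le\|d\|/\sqrt{c(N+1)}.
\]
Consequently, the product of $k\le3$ mean-zero functions $d_1,\dots,d_k$ and any densities, at least $m/4$ of which are bounded below by $c$, has $L^1$ norm at most $Cm^{-k/2}\prod_j\|d_j\|$.
\end{lemma}

\begin{proof}
Write each $p_i$ as a mixture that gives weight $c$ to the constant density $1$, and expand the product. The number $K$ of constant factors is binomial with parameters $N$ and $c$. The product of $d$ with $K$ constant factors is $(K+1)^{-1}\sum_{i\le K+1}d(y_i)$, whose $L^2$ norm is $\|d\|/\sqrt{K+1}$. The other factors have $L^1$ norm one. The first claim follows from Jensen's inequality and $E(K+1)^{-1}\le1/\{c(N+1)\}$. For the second, give each $d_j$ its own group of $\lfloor m/12\rfloor$ densities bounded below by $c$.
\end{proof}

\begin{lemma}[Stability]\label{stable}
Let $p_i$ and $q_i$, $i\le m$, be densities with $\|q_i\|\le1/c$, where $m\ge8$. Suppose that $\min(p_i,q_i)\ge c$ for at least $m/2$ indices. Put $d_i=p_i-q_i$, $\bar d=m^{-1}\sum d_i$ and $\omega^2=m^{-1}\sum\|d_i\|^2$. Then
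\[
\Big\|\bigodot_ip_i-\bigodot_iq_i\Big\|_1\le C\big(\sqrt m\,\|\bar d\|+\omega+\omega^2\big).
\]
\end{lemma}

\begin{proof}
Let $r_i=q_i+td_i$ for $t\in[0,1]$. Since $r_{-i}-r_{-k}=(r_k-r_i)\odot r_{-ik}$,
\[
\frac{d}{dt}\bigodot_ir_i=\sum_id_i\odot r_{-i}
=\sum_k\bar d\odot r_{-k}+\frac1m\sum_{i\ne k}d_i\odot(r_k-r_i)\odot r_{-ik}.
\]
By Lemma \ref{smooth}, the first sum has norm at most $C\sqrt m\|\bar d\|$. The second term has norm at most $Cm^{-2}\sum_{i,k}\|d_i\|(2/c+\|d_i\|+\|d_k\|)\le C(\omega+\omega^2)$. Integrate over $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{recenter}]
We may take $m$ large. Let $v_k=m^{-1}\sum_{j\le k}(\phi_j'-\phi_j)$ and $\Pi_k=E\bigodot_i\{\phi_i+\tau(v_k)\}$. Then $\Pi_0=\bar\phi^{\otimes m}$, and $\Pi_m$ is the law in the lemma. Since $\int v_k\,d\nu=0$, Hoeffding's inequality applied at each $y$ gives
\begin{equation}\label{clip}
E\|\tau(v_k)-v_k\|\le Ce^{-m/C}.
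\end{equation}
It suffices to show that $\|\Pi_k-\Pi_{k-1}\|_1\le Cm^{-3/2}$.

Fix $k$, and put $h=\phi_k'-\phi_k$ and $p_i=\phi_i+\tau(v_{k-1})$. For $t\in[0,1]$, each $p_i+th/m$ is a density bounded below by $c/4$. By \eqref{clip}, $\Pi_k$ differs from $E\bigodot_i(p_i+h/m)$ by an exponentially small amount. Taylor's formula gives
\[
\bigodot_i(p_i+h/m)-\bigodot_ip_i=\frac1m\sum_ih\odot p_{-i}+\frac1{2m^2}\sum_{i\ne j}h\odot h\odot p_{-ij}+O(m^{-3/2}).
\]
Here the remainder is bounded in $L^1$ by Lemma \ref{smooth}: the third derivative in $t$ is $m^{-3}$ times a sum of at most $m^3$ terms, each with three factors $h$.

For $i,j\ne k$, we have $p_{-ij}-p_{-ik}=(p_k-p_j)\odot p_{-ijk}$. By Lemma \ref{smooth} again, replacing $p_{-ij}$ by $p_{-ik}$ in all these terms costs $O(m^{-3/2})$ in total. After this replacement, each $p_{-ik}$ occurs $(m-2)+2=m$ times in the double sum. With $U=\sum_{i\ne k}p_{-ik}$, the right side therefore equals
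\[
\frac1m\,h\odot p_{-k}+\frac1m\,h\odot\Big(p_k+\frac h2\Big)\odot U+O(m^{-3/2}).
\]
Exchanging $\phi_k$ and $\phi_k'$ reverses the sign of $h$ and leaves $p_{-k}$, $U$ and $p_k+h/2$ unchanged. Both leading terms thus have expectation zero.
\end{proof}

\section{Upper Bound in Theorem \ref{thm1}}

We may assume that $\Delta_{\rec}$ is bounded, since the claim is trivial when it diverges. Let $u=\hat w/w$, $\bar\delta=E_1\delta$ and $\bar u=E_1[\delta u]/\bar\delta$. Let $M$ be the number of flagged records and $N$ the number of accepted controls. These are binomial, with means $\mu=m\bar\delta$ and $\mu\bar u$.

Given the flags and acceptances, the unflagged records, accepted controls and flagged records are three independent i.i.d.\ samples. Their laws $G_1,G_2,G_3$ have densities with respect to $H_1\otimes\nu$ proportional to $(1-\delta)\hat f$, $\delta uf$ and $\delta\hat f$. The output retains $k=(M-N)_+$ flagged records. We have $dG_3/dG_2=1+O(\eps+\eta)$ uniformly. Apply Lemma \ref{smooth} with $G_2$ in place of $\nu$, once for each retained record. It shows that replacing these records by fresh draws from $G_2$ changes the conditional law of the output by at most $Ck(\eps+\eta)/\sqrt{M\vee1}$.

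This bound is $o_p(1)$. If $\mu$ is bounded, then $k\le M=O_p(1)$. If $\mu\to\infty$, then $M/\mu\to1$ and $k\le\mu\eta+O_p(\sqrt\mu)$. Moreover, $\mu\eta^2\le m\delta_0\eta^2\le\Delta_{\rec}^2$, because $\delta_0\eta^2$ is the minimum of $(1-a)^2\eps^2+a^2\eta^2$ over $a$.

After the replacement, the records are i.i.d.\ with density $1+h$ relative to $H_1\otimes f$, where
\[
h=(1-\delta)(\hat f/f-1)+\delta(u/\bar u-1).
\]
The first term has conditional mean zero given $X$, so the two terms are orthogonal. The first has second moment at most $(1+o(1))\eps^2E_1(1-\delta)^2$. For the second, $\bar u\to1$ and
\[
E_1[\delta^2(u-\bar u)^2]\le\delta_0E_1[\delta(u-\bar u)^2]\le\delta_0^2\eta^2\le\eta^2E_1[\delta^2]/(1-q).
\]
Hence $mEh^2\le(1+o(1))\Delta_{\rec}^2$, and Lemma \ref{lan} completes the proof. \qed

\section{Proof of Theorem \ref{thm2} and Upper Bound in Theorem \ref{thm3}}

We have $|\hat g_\rho-\hat g|\le L\ell$, so $1-\kappa_0\le L^2\ell$ and $|\kappa_0\rho-1|\le|\rho-1|+L^2\ell$. By \eqref{bias},
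\[
\|b\|_\infty\le C\ell\qquad\text{and}\qquad\|b\|\le C\eps_2\{E_1(\rho-1)^2\}^{1/2}.
\]
The last claim of Theorem \ref{thm2} therefore follows from the first. For the first, we may assume $\sqrt m\|b\|=O(1)$. Stochastic orders of functions below refer to $\|\cdot\|$. Put $b^\circ=b-g\int b\,d\nu$.

\medskip\noindent\emph{Step 1: the expected composition of the list.}
Define $t$, $s$ and $g_\rho$ like $\hat t$, $\hat s$ and $\hat g_\rho$, with $f$ in place of $\hat f$. The means of $t,\hat t,s,\hat s$ are $g,\hat g,g_\rho,\hat g_\rho$. At each $y$, these four quantities are sums of independent terms in $[0,L/m]$ with bounded total mean. Their fourth central moments are therefore at most $C/m^2$. Thus
\[
|\hat t-\hat s|\le L\ell+|V|,\qquad\text{where }\|V\|_{L^4(\nu)}=O_p(m^{-1/2}).
\]
Since $\hat t\ge1/L$, $\kappa$ is a Lipschitz function of $(\hat t,\hat s)$. It follows that $E(\kappa-\kappa_0)^2\le C/m$ at each $y$, and that $\|1-\kappa\|+\|D\|=o_p(1)$. Also $|S|/m\to1$ in probability.

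The identity $\kappa\hat s+D=\hat t$ gives $\kappa s+D=t+b+r$, where
\[
r=\kappa\{(s-\hat s)-(g_\rho-\hat g_\rho)\}+(\kappa-\kappa_0)(g_\rho-\hat g_\rho)-\{(t-\hat t)-(g-\hat g)\}.
\]
Both $E_1[\rho\|f_X-\hat f_X\|^2]$ and $\|g_\rho-\hat g_\rho\|^2$ are at most $C(\eps_2^2+\ell)$. Hence $mE\|r\|^2\le C(\eps_2^2+\ell)$, and
\begin{equation}\label{comp}
\kappa s+D=t+b+o_p(m^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: the added draws.}
Let $a=\int D\,d\nu$, $\beta=D/a$ and $B=\lfloor ma\rfloor$; if $a=0$, there is nothing to check. As $D\le L$, H\"older's inequality gives
\[
\|D\|^2\le L\ell a+\|V\|_{L^4(\nu)}L^{1/4}a^{3/4}=o_p(1)\max(a,1/m).
\]
Since $B=0$ when $ma<1$, and $ma-B\le\min(1,ma)$, we obtain
\begin{equation}\label{births}
B=o_p(m),\qquad B\|\beta\|^2=o_p(m),\qquad\|B\beta-mD\|^2=o_p(m).
\end{equation}

\medskip\noindent\emph{Step 3: the output as a shuffled sample.}
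Given the covariates and $S$, unit $i\in S$ is kept with probability $k_i=\int\kappa f_{X_i}d\nu$, and $\max_i(1-k_i)\le L\|1-\kappa\|=o_p(1)$. Condition also on which units are kept. The kept outcomes are then independent, with densities $\kappa f_{X_i}/k_i$. With probability tending to one, these densities all lie between two positive constants, because $\kappa\ge1/(2L^2)$ when $|S|\le2m$.

Given only the covariates and $S$, the sum of the kept densities has mean $m\kappa s$. Its variance in $L^2(\nu)$ is at most $C|S|\max_i(1-k_i)=o_p(m)$. By \eqref{comp} and \eqref{births}, the densities in the list after Step 4 of the algorithm sum to $m(t+b)+o_p(\sqrt m)$, and their squared norms sum to $O_p(m)$. Integrating shows that this list has length
\[
N'=m+m\int b\,d\nu+o_p(\sqrt m)=m+O_p(\sqrt m).
\]
Both $\hat t$ and the average density in the list equal $g+o_p(1)$. The densities in a uniformly chosen sublist of size $k$ sum to $k$ times the average, plus $O_p(\sqrt k)$. Whether it adds or removes entries, Step 5 of the algorithm thus changes the sum by $(m-N')g+o_p(\sqrt m)$. Conditioning also on the removed indices, the output has density $\bigodot_{i\le m}p_i$ with
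\begin{equation}\label{mean}
m^{-1}\sum_ip_i=t+b^\circ+o_p(m^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 4: comparison with a recentered sample.}
Given $S$, the selected covariates are i.i.d.\ from $\rho H_1/E_1\rho$, which is within $\ell$ of $H_1$ in total variation. By maximal coupling, there are i.i.d.\ $X_1'',\dots,X_m''\sim H_1$, all but $o_p(m)$ of which equal the covariates of distinct members of $S$. We construct them from $S$, the control covariates and auxiliary randomness. They are then independent of the treated units, and conditioning on them does not affect Step 3.

Put $\phi_i=f_{X_i''}+b^\circ$ and $\phi_i'=f_{X_i'}+b^\circ$. These are i.i.d.\ densities, with values eventually in $[1/(2L),2L]$. Let
\[
q_i=\phi_i+\tau\Big(m^{-1}\sum_j(\phi_j'-\phi_j)\Big).
\]
By \eqref{clip} and \eqref{mean}, the averages of the $p_i$ and the $q_i$ differ by $o_p(m^{-1/2})$.

Only $o_p(m)$ members of $S$ are discarded. We can therefore label the $p_i$ so that, for all but $o_p(m)$ indices, $p_i$ is proportional to $\kappa f_{X_i''}$. For these indices, $\|p_i-q_i\|=o_p(1)$ uniformly. The other $p_i$ are bounded, apart from the copies of $\beta$, which are controlled by \eqref{births}. Hence $m^{-1}\sum\|p_i-q_i\|^2=o_p(1)$.

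Lemma \ref{stable} now gives $\|\bigodot p_i-\bigodot q_i\|_1=o_p(1)$. This norm is at most $2$, so its expectation also vanishes. By Lemma \ref{recenter}, the law of the output is within $o(1)$ of $(g+b^\circ)^{\otimes m}$. Finally, $\int(b^\circ)^2/g\,d\nu\le\int b^2/g\,d\nu$, and Lemma \ref{lan} with $h=b^\circ/g$ proves Theorem \ref{thm2}.

\medskip\noindent\emph{Upper bound in Theorem \ref{thm3}.}
On $\mathcal N$ we have $\rho=\theta u$ with $|u-1|\le\eta$. Thus $\ell\le q+\eta$ and $\eps_2\le L\eps$, and Theorem \ref{thm2} applies with $2L$ in place of $L$. By \eqref{bias},
\[
|b(y)|\le\eps\,\hat g(y)\big\{\hat E[1-\theta\mid y]+\hat E[\theta\,|\kappa_0(y)u-1|\mid y]\big\}.
\]
We claim that the last conditional expectation is at most $\eta$. This is clear if $\kappa_0(y)=1$. Otherwise, let $\bar u=\hat E[\theta u\mid y]/\hat E[\theta\mid y]$. Then $\kappa_0(y)=1/\hat E[\theta u\mid y]$ lies in $[1/\bar u,1)$, and $\bar u>1$. The function $k\mapsto\hat E[\theta|ku-1|\mid y]$ is convex and is at most $\eta$ at $k=1$. At $k=1/\bar u$, it is at most the $\theta$-weighted conditional standard deviation of $u$, which is also at most $\eta$. This proves the claim. Since $g\ge(1-\eps)\hat g$, we get $m\int b^2/g\,d\nu\le\Delta_{\out}^2/(1-\eps)$. \qed

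\section{Lower Bounds in Theorems \ref{thm1} and \ref{thm3}}

We perturb the fitted model by random signs on small cells. A real trial is correlated with these signs. A procedure can create such correlation only by reusing the controls, and we bound how much it can create.

\subsection{Random Perturbations}

Fix the problem, including $n$ and $m$, and let $K\to\infty$. By (A3), we can choose finite partitions of $\mathcal X$ and $\mathcal Y$ whose cells have measure at most $1/K$ under $H_1$, $\hat H_0$ and $\nu$. We refine them so that the bounded coefficient functions $\omega_1,\omega_2,\omega$ below oscillate by at most $1/K$ on each cell. We use perturbations
\[
dH_0=\{1+\eta\,\xi_0(x)\}\,d\hat H_0,\qquad f_x(y)=\hat f_x(y)\{1+\eps\,\xi_1(x,y)\},
\]
where $|\xi_0|,|\xi_1|\le1$ are built from independent uniform signs attached to cells.

To make these into probability laws, replace each $\xi$ by $(\xi-\bar\xi)/(1+|\bar\xi|)$, where $\bar\xi$ is its mean under $\hat H_0$ or under $\hat f_x$, respectively. The resulting pair belongs to $\mathcal N$. The replacement changes $\xi$ by at most $2|\bar\xi|$, and in both constructions $E\bar\xi^2\le L/K$. All densities relative to the fitted model are at most $4$. Because $n$ and $m$ are fixed, the replacement changes the joint law of the signs and the observations by an amount that vanishes as $K\to\infty$. The probability that two observations share a cell also vanishes. We describe the joint laws up to these errors, which do not depend on the procedure. The law of the treated sample is held fixed, so it carries no information about the signs.

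Each construction assigns to a list $(o_1,\dots,o_m)$ a score $W=\sum_jW_j$. Here $W_j$ is a linear combination of at most two signs, those of the cells containing $o_j$. Its coefficients are at most $r=\max(\eps,\eta)$ in absolute value, and $v(o_j)$ denotes the sum of their squares. Call a list \emph{separated} if no two entries involve the same sign. We will verify the following, for some $\mu$ and $\sigma$.
\begin{itemize}
\item[(i)] In a real trial, the list is separated and the pairs $(o_j,W_j)$ are i.i.d., with $mEv(o_1)=\sigma^2$, $EW=\mu$ and $(1-r^2)\sigma^2\le\Var W\le\sigma^2$.
\item[(ii)] Given the study data, the signs used in $W$ are independent, with means in $[0,r]$. For every separated list, the conditional mean of $W$ is at most $\Gamma+O(m/K)$. Here $\Gamma$ depends only on the data, $E\Gamma=\mu-\sigma^2$ and $\Var\,\Gamma\le r^2\sigma^2$.
\end{itemize}

\subsection{The Test}

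We first show that (i) and (ii) force an error of at least $\Psi(\sigma)-o(1)$. We may assume that $\sigma$ is bounded away from zero. Let $\mathcal E$ be the event that the list is separated and satisfies
\[
\Big|\sum_jv(o_j)-\sigma^2\Big|\le\sqrt r\,\sigma\qquad\text{and}\qquad W\ge\mu-\sigma^2/2 .
\]
In a real trial, $\Var\sum_jv(o_j)\le2r^2\sigma^2$. The inequalities of Chebyshev and Berry--Esseen give $P(\mathcal E)\ge\Phi(\sigma/2)-o(1)$.

For the output of any procedure, condition on the data and the output. The signs retain the law in (ii). If the list meets the first two requirements of $\mathcal E$, then $W$ is a sum of independent terms bounded by $2r$, with variance $(1+o(1))\sigma^2$. Taking $K$ large, its mean is at most $\mu-\sigma^2+o_p(\sigma)$. The Berry--Esseen inequality gives $P(\mathcal E)\le\Phi(-\sigma/2)+o(1)$, uniformly over procedures.

For each value of the signs, $\mathcal E$ is a fixed set of lists. The total variation distance, averaged over the signs, is thus at least $\Phi(\sigma/2)-\Phi(-\sigma/2)-o(1)=\Psi(\sigma)-o(1)$.

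\subsection{Records}

Attach signs $\chi(x)$ to the cells of $\mathcal X$ and signs $\psi(x,y)$ to the product cells. Take $\xi_0=\chi$ and $\xi_1=\psi$. Put $\omega_1=(1-\delta)\eps$ and $\omega_2=\delta\eta$, and give a record $(x,y)$ the score
\[
\omega_1(x)\psi(x,y)-\omega_2(x)\chi(x).
\]

In a real trial, the records are i.i.d.\ from $H_1\otimes\hat f$. Given the records, their signs $\psi$ and $\chi$ are independent, with means $\eps$ and $0$. This gives (i), with $\mu=m\eps E_1\omega_1$ and $\sigma=\Delta_{\rec}$.

The controls are i.i.d.\ from $\hat H_0\otimes\hat f$, and each contributes the likelihood factor $(1+\eta\chi)(1+\eps\psi)$. Given the data, the signs are independent. Those of a control have means $\eta$ and $\eps$, and all others have mean zero. Put
\[
\gamma=\eps\omega_1-\eta\omega_2=(\eps^2+\eta^2)(\delta_0-\delta),
\]
so that $0\le\gamma\le\eps\omega_1$. A record in the covariate cell of control $i$ has conditional mean score at most $\gamma(X_i)+O(1/K)$. Any other record has conditional mean score zero. We may therefore take $\Gamma=\sum_i\gamma(X_i)$. Where $\gamma>0$, we have $\delta=\theta<1$, and hence $n\,d\hat H_0=m\delta\,dH_1$. It follows that
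\[
\mu-E\Gamma=mE_1[\eps\omega_1-\delta\gamma]=mE_1[\omega_1^2+\omega_2^2]=\sigma^2,
\qquad\Var\,\Gamma\le mE_1[\delta\gamma^2]\le\eps^2\sigma^2.
\]
This proves (ii) and completes the proof of Theorem \ref{thm1}. \qed

\subsection{Outcomes}

Let $\mathcal B=\{x:\theta(x)<1\}$. Attach signs $\chi(x)$ to the cells of $\mathcal X$ and signs $\psi(y)$ to the cells of $\mathcal Y$. Take $\xi_0=\chi\one_{\mathcal B^c}$ and $\xi_1(x,y)=\zeta(x)\psi(y)$, where
\[
\zeta=1\ \text{ on }\mathcal B,\qquad\zeta=-\frac{(1-\eta)\chi}{1+\eta\chi}\ \text{ on }\mathcal B^c.
\]
Then $|\zeta|\le1$, and on $\mathcal B^c$ the mean of $\zeta$ over $\chi$ is $\eta'=\eta/(1+\eta)$. Define
\[
A(y)=\hat E[\one_{\mathcal B}+\eta'\one_{\mathcal B^c}\mid y],\qquad
\lambda(y)=A(y)-\hat E[\theta\one_{\mathcal B}\mid y]=\hat E[1-\theta+\eta'\one_{\mathcal B^c}\mid y].
\]
Put $\omega=\eps\lambda$, and give an outcome $y$ the score $\omega(y)\psi(y)$.

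At each $y$, the quantity $E_1[\zeta(X)\hat f_X(y)]$ has mean $\hat g(y)A(y)$ and variance at most $L^2/K$ over $\chi$. As $K\to\infty$, we may thus replace $g$ by $\hat g(1+\eps A\psi)$. In a real trial, the outcomes are then i.i.d.\ from $\hat g$, and their signs have conditional means $\eps A(y_j)$. This gives (i), with
\[
\mu=m\eps\int\omega A\hat g\,d\nu,\qquad\sigma^2=m\int\omega^2\hat g\,d\nu .
\]

A control in $\mathcal B^c$ contributes the likelihood factor
\[
(1+\eta\chi)(1+\eps\zeta\psi)=1+\chi\{\eta-\eps(1-\eta)\psi\}.
\]
Its average over $\chi$ is one. Since the controls lie in distinct cells, those in $\mathcal B^c$ carry no information about $\psi$. A control in $\mathcal B$ contributes $1+\eps\psi(Y_i)$. Hence the controls are i.i.d.\ from $\hat H_0\otimes\hat f$, and given the data the signs $\psi$ are independent. They have mean $\eps$ on the outcome cells of controls in $\mathcal B$, and mean zero elsewhere. We may take $\Gamma=\eps\sum_i\one_{\mathcal B}(X_i)\omega(Y_i)$. On $\mathcal B$ we have $n\,d\hat H_0=m\theta\,dH_1$, so
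\[
E\Gamma=m\eps\int\omega\,\hat E[\theta\one_{\mathcal B}\mid y]\,\hat g\,d\nu=\mu-\sigma^2,\qquad\Var\,\Gamma\le\eps^2\sigma^2 .
\]
This proves (ii), and so $R_{\out}\ge\Psi(\sigma)-o(1)$.

We have not used (A2), and Jensen's inequality gives $\sigma\ge\sqrt m\,\eps E_1(1-\theta)$. Under (A2), $\hat E[\one_{\mathcal B}\mid y]\le L^2q\to0$. Hence $\lambda(y)=(1-o(1))\{\eta+\hat E[1-\theta\mid y]\}$ uniformly in $y$, and $\sigma=(1-o(1))\Delta_{\out}$. This completes the proof of Theorem \ref{thm3}. \qed

\section{Proof of Corollary \ref{cor}}

The value $\delta(x)$ minimizes $(1-a)^2\eps^2+a^2\eta^2$ over $a\in[0,\theta(x)]$. The minimum is at least $\min(\eps,\eta)^2/2$ and at least $\eps^2(1-\theta)^2$. Trying $a=0$ and $a=\theta$ shows that it is at most $\min(\eps,\eta)^2+\eps^2(1-\theta)^2$. By (A1), $\hat E[1-\theta\mid y]$ is within a factor $L^2$ of $E_1(1-\theta)$. Therefore
\[
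\Delta_{\rec}^2\asymp m\{\min(\eps,\eta)^2+\eps^2E_1(1-\theta)^2\},\qquad
\Delta_{\out}\asymp\sqrt m\,\eps\,\{\eta+E_1(1-\theta)\}.
\]

In (a), for $k=1,2$, the moment $E_1(1-\theta)^k$ lies between $2^{-k}H_1(\hat w>2n/m)$ and $q=H_1(\hat w>n/m)$. All of these are of order $(m/n)^\gamma$. Thus (A2) holds, and Theorems \ref{thm1} and \ref{thm3} give the two equivalences.

In (b), if $r\le1/\operatorname{ess\,sup}\hat w$, then $q=0$ and $\Delta_{\out}=\sqrt m\,\eps\eta\to0$. Otherwise $E_1(1-\theta)$ has a positive limit, and the last claim of Theorem \ref{thm3} gives $R_{\out}\to1$. \qed

\end{document}
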